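\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[title]{appendix}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A zero-beta CAPM for time-consistent mean--variance investors without risk-free assets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} We study market equilibrium in continuous time when mean--variance investors follow time-consistent strategies and only stocks are traded. Information is Brownian, the total dividend and the endowments are bounded smooth functions of the terminal state, and aggregate risk tolerance exceeds the range of aggregate consumption. We characterize the regular equilibria (Markovian, with a bounded market price of risk and affine demands) and show that each obeys a zero-beta CAPM with positive state prices. The priced factor and the effective risk aversion are determined by the time-consistent minimum-variance fund. A regular equilibrium exists on every horizon, for any number of investors and Brownian motions, in two cases: two stocks whose dividends are bounded smooth functions of the terminal state, and any number of stocks whose dividend shares accrue at generic rates. Examples without a regular equilibrium show that the bound on risk tolerance cannot be lowered and that some rates must be excluded. A bond in zero net supply can change stock prices even if nobody trades it.

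\medskip
\textbf{Key words:} mean--variance portfolio selection, time-inconsistency, zero-beta CAPM, Radner equilibrium, incomplete markets, quadratic parabolic systems.

\section{Introduction}

The portfolio theory of Markowitz (1952) becomes a theory of prices when demand is set equal to supply. For a market without a risk-free asset this step was taken by Black (1972), who obtained the zero-beta capital asset pricing model (CAPM). Existence of an equilibrium is delicate even in that one-period model, because an investor who can only buy risky assets may be satiated; see Nielsen (1990) and Allingham (1991).

With repeated trading the mean--variance criterion is time-inconsistent. Basak and Chabakauri (2010), Bj\"ork and Murgoci (2010) and Czichowsky (2013) construct time-consistent strategies in markets with a bank account. Lam, Xu and Yin (2016) remove the bank account. For two stocks with constant coefficients they find the strategy $k_1(t)x+k_2(t)$, where $x$ is current wealth. Its slope $k_1$ does not depend on risk aversion and is the time-consistent minimum-variance portfolio. Pun (2018) treats more stocks. A common slope means that demands can be added up, so it is natural to ask for the counterpart of Black's theorem. Do prices exist at which such investors hold the stocks, and what risk do these prices reward?

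The existing equilibrium theory does not answer this question. Constantinou et al.\ (2026) construct continuous-time CAPM equilibria in general incomplete markets, but their investors precommit and can trade a riskless asset. Luttmer and Mariotti (2003) treat time inconsistency that comes from discounting. Anderson and Raimondo (2008) require enough assets to complete the market. The result closest to ours in method is that of Escauriaza, Schwarz and Xing (2022), who construct an incomplete equilibrium with a bond, one stock and exponential investors, whose demands do not depend on wealth.

In our market a marginal unit of wealth is invested by the investor's future selves in the minimum-variance fund. The payoff of this fund therefore enters the state prices. The fund in turn depends on the span of the price volatilities, which is endogenous and changes discontinuously when their rank drops. This is the difficulty found by Hart (1975), and resolved for generic finite economies by Duffie and Shafer (1985).

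In this paper, we work with bounded smooth Markovian aggregates and assume that aggregate risk tolerance $\tau$ exceeds the range of aggregate consumption $c$. Theorem \ref{thm:capm} shows that in every regular equilibrium, in the sense of Definition \ref{def:market}, the state price density is the stochastic exponential
\[
\xi=\mathcal E\Big(-\int\frac{dN}{H}\Big),\qquad N_t=\frac{\E_t(Rc)}{\E_tR},\qquad H_t=\tau-\frac{\Cov_t(R,c)}{\E_tR},
\]
where $R$ is the payoff of the fund. Our main result, Theorem \ref{thm:exist}, gives existence on every horizon for two stocks with Markovian dividends, and for any number of stocks with generic accrual rates. Its central step is a lower bound on the expected payoff of the fund that is uniform over all spans.

Several tools are borrowed. The triangular structure of the quadratic terms is that of Bensoussan and Frehse (2002) and Xing and \v{Z}itkovi\'c (2018). The plan of regularizing the projection and then using unique continuation, which we follow for two stocks, is due to Escauriaza, Schwarz and Xing (2022).

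Section \ref{sec:form} describes the economy. Section \ref{sec:eq} gives the pricing relation, the existence theorem and the effect of a bond. Section \ref{sec:ex} contains the counterexamples and Section \ref{sec:concl} concludes. The proofs are in the appendices.

\section{Problem formulation}\label{sec:form}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with its augmented filtration. We identify a function $F(t,y)$ with the process $F_t=F(t,W_t)$, and a function $F(y)$ with $F(W_T)$. Put $\cL=\partial_t+\frac12\Delta$. Let $\cW$ be the class of functions $F$ on $[0,T]\times\R^d$ that lie in $W^{1,2}_{q,\mathrm{loc}}$ for all $q<\infty$, such that $F$ and $\nabla F$ are bounded and continuous and $\cL F$ is bounded. Equations are understood almost everywhere.

There are $n\ge2$ stocks in unit supply and no other asset. At time $T$ stock $i$ pays
\[
D^i=D(W_T)\Big\{f^i(W_T)+\int_0^T\delta^i(t,W_t)\,dt\Big\},\qquad \sum_if^i=1,\quad\sum_i\delta^i=0 .
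\]
Here $D,f^i\in C_b^2$, $\inf D>0$, and $\delta$ is bounded and continuous. Thus $D$ is the total dividend and $\delta^i$ is the rate at which the share of stock $i$ accrues. Each of finitely many investors $j$ has a risk aversion $\gamma_j>0$, a terminal endowment $e_j\in C_b^2$ and an initial holding of stocks. The holdings add up to the supply. Put
\[
\tau=\sum_j\frac1{\gamma_j},\qquad c=D+\sum_je_j,\qquad M(t,y)=\E\,c(y+W_{T-t}).
\]
Our main assumption is
\begin{equation}\label{eq:A}
H_*:=\tau-(\sup c-\inf c)>0 .
\end{equation}
It makes the static CAPM kernel $\tau+\E_tc-c$ positive at every date. It does not restrict $T$ or the derivatives of the data.

Consumption occurs only at $T$, so only relative prices matter, and we quote prices in units of the market portfolio. A \emph{price system} is a process $S_t=s(t,W_t)+\int_0^t\delta\,dt'$, where $s^i\in\cW$, $\sum_is^i=1$ and
\begin{equation}\label{eq:s}
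\cL s+\delta=(\nabla s)\lambda,\qquad s(T,\cdot)=f,
\end{equation}
for some bounded Borel $\lambda(t,y)\in\R^d$. Then $S^i_T=D^i/D$ and $dS=\nabla s\,(dW+\lambda\,dt)$. Let $\Pi(t,y)$ be the orthogonal projection of $\R^d$ onto the row space of the $n\times d$ matrix $\nabla s$.

A self-financing portfolio $\vartheta$ has wealth $X=\vartheta\cdot S$ and exposure $u=(\nabla s)^{\mathrm T}\vartheta$, which satisfy
\begin{equation}\label{eq:X}
dX=u\cdot(dW+\lambda\,dt),\qquad \Pi u=u .
\end{equation}
Conversely, every such pair $(X,u)$ comes from the portfolio
\begin{equation}\label{eq:hold}
\vartheta=\vartheta'+(X-\vartheta'\cdot S)\mathbf 1,\qquad \vartheta'=\{(\nabla s)^{\mathrm T}\}^{+}u,
\end{equation}
where $^+$ denotes the pseudoinverse. An exposure is \emph{admissible} if it is progressively measurable, $\Pi u=u$, and $\sup|u|$ has moments of all orders. An investor $(\gamma,e)$ with wealth $x$ at time $t$ has the reward
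\[
J(t,x,u)=\E_t(X_TD+e)-\frac\gamma2\Var_t(X_TD+e).
\]

\begin{defn}(Time-Consistent Law). An \emph{affine law} is a feedback $\hat u=v(t,W_t)x+w(t,W_t)$, where $v=\Pi v$ and $w=\Pi w$ are bounded Borel functions. Let $u_h$ be the strategy that uses $u$ on $[t,t+h)$ and the feedback $\hat u$ afterwards. The law is \emph{time-consistent} if, for all $t<T$, $x\in\R$ and admissible $u$,
\[
\liminf_{h\downarrow0}\frac{J(t,x,\hat u)-J(t,x,u_h)}{h}\ge0
\]
almost surely along every sequence $h\downarrow0$.
\end{defn}

This is the equilibrium concept of Bj\"ork and Murgoci (2010). We keep the word equilibrium for the market.

\begin{defn}\label{def:market}(Regular Equilibrium). A \emph{regular equilibrium} consists of a price system and a time-consistent affine law for each investor, such that the wealths and exposures generated from the initial holdings satisfy $\sum_jX^j=1$ and $\sum_ju^j=0$ almost everywhere.
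\end{defn}

Since \eqref{eq:hold} is linear in $(X,u)$, the portfolios then add up to the supply $\mathbf 1$.

\section{Market equilibrium}\label{sec:eq}

\subsection{The demand of one investor}

Fix a price system. Given $a,g\in\cW$ with positive lower bounds and a bounded $v$, put
\[
z=\nabla a/a,\qquad k=\lambda+z,\qquad m=z+v .
\]
For data $(\theta,e)\in\R\times C_b^2$ consider the following linear system for $(\varphi,\psi,w)$:
\begin{equation}\label{eq:lin}
\begin{gathered}
\cL\varphi+a\,w\cdot k=0,\qquad \cL\psi+m\cdot\nabla\psi+a\,w\cdot k=0,\\
g\,w=\Pi\{(\theta+\varphi-\psi)k-\nabla\psi\},\qquad \varphi(T,\cdot)=\psi(T,\cdot)=e .
\end{gathered}
\end{equation}

\begin{prop}\label{prop:demand}
The law $vx+w$ is time-consistent for the investor $(\gamma,e)$ if and only if there are $a,g,\varphi,\psi\in\cW$, with $\inf a>0$ and $\inf g>0$, such that $(a,g,v)$ solves \eqref{eq:lin} with data $(0,D)$ and $(\varphi,\psi,w)$ solves it with data $(1/\gamma,e)$. There is at most one such law. Its slope $v$ is the same for all investors, and $w$ is linear in $(1/\gamma,e)$. The law $vx$ is then time-consistent for the reward $-\Var_t(X_TD)$.
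\end{prop}
\begin{proof}See Appendix \ref{app:A}.\end{proof}

We call $r=\mathcal E\{\int v\cdot(dW+\lambda\,dt)\}$ the \emph{minimum-variance fund}. Its payoff is $R=r_TD>0$.

\subsection{The zero-beta pricing relation}

The equilibrium system consists of \eqref{eq:s} and
\begin{equation}\label{eq:sys}
\begin{aligned}
\cL N+m\cdot\nabla N&=0,& N(T,\cdot)&=c,\\
\cL g+m\cdot\nabla g+a\,v\cdot k&=0,& g(T,\cdot)&=D,\\
\cL a+a\,v\cdot k&=0,& a(T,\cdot)&=D,
\end{aligned}
\end{equation}
where now
\begin{equation}\label{eq:coef}
\begin{gathered}
H=\tau+M-N,\qquad k=\nabla N/H,\qquad \zeta=\nabla g/g,\qquad z=\nabla a/a,\qquad\rho=a/g,\\
v=-\Pi\{\zeta+(1-\rho)k\},\qquad m=z+v,\qquad \lambda=k-z .
\end{gathered}
\end{equation}
Solutions are taken in $\cW$, with positive lower bounds for $a$, $g$ and $H$.

\begin{thm}\label{thm:capm}
Assume \eqref{eq:A}. A function $s$ is the price function of a regular equilibrium if and only if it is part of a solution $(N,g,a,s)$ of \eqref{eq:s}, \eqref{eq:sys} and \eqref{eq:coef}. Every regular equilibrium has the following properties.
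\begin{itemize}
\item[(i)] $N_t=\E_t(Rc)/\E_tR$ and $H_t=\tau-\Cov_t(R,c)/\E_tR\ge H_*$. With $\xi=\mathcal E(-\int dN/H)$,
\[
S^i_t=\E_t(\xi_TD^i)\big/\E_t(\xi_TD).
\]
\item[(ii)] Change the unit of account by writing $\tilde X=aX$, so that the fund is quoted at its expected payoff $a_tr_t=\E_tR$. For every stock and every self-financing portfolio, the drift of $\tilde X$ is
\[
r_0\tilde X\,dt+\frac1H\,d\langle\tilde X,N\rangle,
\]
where the zero-beta rate $r_0:=-m\cdot k$ is common to all of them.
\item[(iii)] If all $e_j=0$, then investor $j$ buys and holds the fraction $1/(\gamma_j\tau)$ of the market and keeps the rest of her wealth in the fund.
\end{itemize}
\end{thm}
\begin{proof}See Appendix \ref{app:A}.\end{proof}

Two features distinguish this relation from the static one.
\begin{itemize}
\item The priced factor $N$ is expected consumption weighted by the payoff of the fund.
\item Every $\gamma_j$ is constant, yet the effective risk aversion $1/H_t$ depends on time and state. It exceeds $1/\tau$ exactly when the fund is positively correlated with consumption.
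\end{itemize}

\subsection{Existence on an arbitrary horizon}

For $0\le\alpha<1$, let $\mathcal D_\alpha$ be the closure of the rates $\delta\in C_b^\infty$ with $\sum_i\delta^i=0$ in the parabolic H\"older norm of $C^{\alpha/2,\alpha}$. For $\alpha=0$ we use the supremum norm.

\begin{thm}\label{thm:exist}
Assume \eqref{eq:A}. For any $T$, any $d$ and any number of investors, a regular equilibrium exists in each of the following cases.
\begin{itemize}
\item[(i)] $n=2$ and $\delta=0$. More generally, $n=2$, $\delta$ is Lipschitz in $y$, and for some $t_1\in[0,T]$ we have $\nabla\delta\neq0$ a.e.\ on $\{t<t_1\}$ and $\delta=0$ on $\{t>t_1\}$.
\item[(ii)] $n$ is arbitrary and $\delta\in\mathcal G$, where $\mathcal G$ is a countable intersection of open dense subsets of $\mathcal D_\alpha$ that depends only on $n,d,T$ and $\alpha$. In this case $\nabla s$ has rank $\min(n-1,d)$ a.e.
\end{itemize}
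\end{thm}
\begin{proof}The estimates are in Appendix \ref{app:B}, and the proof is completed in Appendix \ref{app:C}.\end{proof}

When $n\le d$, these markets are incomplete.

\subsection{Comparison with the market with a risk-free asset}

Let $a^0$ solve $\cL a^0=\nabla M\cdot\nabla a^0/\tau$ with $a^0(T,\cdot)=D$. Put $\lambda^0=\nabla M/\tau-\nabla\log a^0$, and let $s^0$ solve \eqref{eq:s} with $\lambda=\lambda^0$. Add a bond in zero net supply that pays one unit of consumption, and give it the price $1/a^0$. This price satisfies $(\cL-\lambda^0\cdot\nabla)(1/a^0)=0$, and the enlarged span contains $\nabla a^0$. Hence $(N,g,a)=(M,a^0,a^0)$ solves \eqref{eq:sys}, with $v=-z$ and $m=0$. By the proof of Theorem \ref{thm:capm}, $s^0$ is an equilibrium price function of the economy with a bond. There the fund is the bond and $H\equiv\tau$.

If $\Pi=I$ a.e., uniqueness for \eqref{eq:sys} with given $\Pi$ shows that $s=s^0$. This covers Theorem \ref{thm:exist}(ii) when $n>d$. With fewer stocks the bond matters.

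\begin{thm}\label{thm:bond}
Assume \eqref{eq:A} and consider any regular equilibrium without a bond. Let $y$ be a point at which $\nabla f$ has rank $\min(n-1,d)$, and put
\[
\kappa=\nabla c(y)\cdot\{I-\Pi(T,y)\}\nabla D(y)\big/D(y).
\]
Then, as $\ell=T-t\downarrow0$,
\[
H(t,y)=\tau-\kappa\ell+o(\ell),\qquad
s(t,y)-s^{0}(t,y)=-\frac{\kappa\ell^2}{2\tau^2}\,\nabla f(y)\nabla c(y)+o(\ell^2).
\]
\end{thm}
\begin{proof}See Appendix \ref{app:D}.\end{proof}

\begin{itemize}
\item If $c=D$ and $\nabla D(y)$ is not spanned, then $\kappa>0$. Near maturity, removing the bond then lowers the relative price of every stock whose dividend share is positively correlated with the market.
\item This happens even with a single investor, who never holds the bond, and it is caused by the lack of commitment. A single precommitted investor does not trade at the prices given by the kernel $\tau+\E c-c$, with or without a bond. Indeed, at those prices a zero-cost payoff $B$ changes her reward by $-\frac\gamma2\Var B$.
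\end{itemize}

\section{Economies without a regular equilibrium}\label{sec:ex}

The first example below fails because of satiation. The second fails because the rank drops, as in Hart (1975). Both allow a single investor.

\begin{thm}\label{thm:non}
Let $n=2$, $d=1$ and $f=(\frac12,\frac12)$.
\begin{itemize}
\item[(i)] Let $c\in C_b^2$ be strictly increasing and $\tau<\sup c-\inf c$. There is a total dividend $D$ such that, when the endowments add up to $c-D$, no regular equilibrium exists for any $\delta$ as in Theorem \ref{thm:exist}(i) with $t_1=T/2$.
\item[(ii)] Let $c,D\in C_b^\infty$ satisfy \eqref{eq:A} and $c'(0)D'(0)\ne0$. There are arbitrarily small $\delta\in C_b^\infty$ for which no regular equilibrium exists.
\end{itemize}
\end{thm}
\begin{proof}See Appendix \ref{app:D}.\end{proof}

\section{Conclusion}\label{sec:concl}

The time-consistent minimum-variance portfolio of Lam, Xu and Yin (2016) takes over the role of the missing bond. It is where marginal wealth goes, and under \eqref{eq:A} it determines the priced factor and the price of risk in every regular equilibrium. Such equilibria exist on all horizons for two stocks with Markovian dividends, and for any number of stocks with generic accrual rates.

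We do not prove that the market equilibrium is unique. For $n\ge3$, the generic set need not contain a prescribed rate such as $\delta=0$. Unbounded dividends are not covered, and Theorem \ref{thm:non} does not exclude equilibria outside the regular class.

\begin{appendices}

\section{}\label{app:A}

In the appendices $K$ denotes a constant that may change from line to line. Let
\[
\cK F(t,y)=\E\int_t^TF(t',y+W_{t'-t})\,dt',
\]
so that $\cL\cK F=-F$ and
\begin{equation}\label{eq:heat}
\|\nabla\cK F(t,\cdot)\|_\infty\le K\int_t^T(t'-t)^{-1/2}\|F(t',\cdot)\|_\infty\,dt' .
\end{equation}
We use two standard facts for terminal data in $C_b^2$. The first follows from \eqref{eq:heat} by contraction. For the second see Ladyzhenskaya et al.\ (1968) and Krylov (1980).
\begin{itemize}
\item[(P1)] Let $\Phi$ be Borel, and bounded and Lipschitz on bounded sets of its last two arguments, uniformly in $(t,y)$. The system $\cL F=\Phi(t,y,F,\nabla F)$ has at most one solution in $\cW$. A solution exists near $T$ and continues backward as long as $F$ and $\nabla F$ stay bounded. Linear systems with bounded coefficients are solvable on $[0,T]$, with bounds that depend only on those of the data.
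\item[(P2)] It\^o's formula holds for $F\in\cW$. Bounds on $\cL F$ and $\|F(T,\cdot)\|_{C^2}$ control the local $W^{1,2}_q$ norms of $F$, and the parabolic H\"older norms of $F$ and $\nabla F$ of every order less than one.
\end{itemize}

\textbf{Proof of Proposition \ref{prop:demand}.} Divide the reward by $\gamma$, so that it becomes $\theta\E_t-\frac12\Var_t$ with $\theta=1/\gamma$. The argument also covers $\theta=0$.

Fix an affine law. Define $a\in\cW$ by $\cL a+v\cdot(\nabla a+a\lambda)=0$ and $a(T,\cdot)=D$. Then $a_tr_t=\E_tR$ and $d(ar)=ar\,m\cdot dW$. So $W$ has drift $m$ under the measure $P^R$ with density $R/\E R$. With $\chi=\nabla g+g(k+v)$, define $g,\varphi,\psi\in\cW$ by the linear equations
\begin{equation}\label{eq:aux}
\cL g+m\cdot\nabla g+v\cdot\chi=0,\qquad \cL\varphi+a\,w\cdot k=0,\qquad\cL\psi+m\cdot\nabla\psi+w\cdot\chi=0,
\end{equation}
with terminal values $D,e,e$. By the Feynman--Kac formula, $a$ and $g$ have positive lower bounds. Put
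\[
\Gamma(t,y,x)=\Pi\big[\{\theta+(a-g)x+\varphi-\psi\}k-x\nabla g-\nabla\psi\big]-g(vx+w).
\]
Then $\Gamma=0$ for all $x$ exactly when $(a,g,v)$ and $(\varphi,\psi,w)$ satisfy the algebraic equation of \eqref{eq:lin} with their respective data. The equation for $v$ implies $\Pi\chi=a\Pi k$, and then \eqref{eq:aux} agrees with the differential equations of \eqref{eq:lin}. So we must show that the law is time-consistent if and only if $\Gamma=0$ a.e.

Fix $(t,x)$ and let $\hat X$ follow the law from there. By It\^o's formula, $\hat M=a\hat X+\varphi$ is a $P$-martingale and $\hat N=g\hat X+\psi$ is a $P^R$-martingale. Both end at $\hat X_TD+e$. Moreover $d\hat N=\hat Z\cdot(dW-m\,dt)$, where
\[
\Pi\{(\theta+\hat M-\hat N)k-\hat Z\}=\Gamma(\cdot,W,\hat X)=:\hat\Gamma .
\]
Let $X$ be the wealth under $u_h$. Put $\eta=(u-vX-w)1_{[t,t+h)}$ and $B=a(X-\hat X)$. Then $\Pi\eta=\eta$, $B_t=0$, $B_T$ is the change in consumption, and
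\[
dB=(Bm+a\eta)\cdot dW+a\,\eta\cdot k\,dt .
\]
The drift of $B(\theta+\hat M_t-\hat N)$ is therefore $a\eta\cdot\{\hat\Gamma-(\hat M-\hat M_t)k\}$. All these processes have moments of all orders, so
\begin{align}
J(t,x,u_h)-J(t,x,\hat u)&=\E_t\{B_T(\theta+\hat M_t-\hat N_T)\}-\tfrac12\Var_tB_T\notag\\
&=\E_t\int_t^{t+h}a\,\eta\cdot\hat\Gamma\,dt'-\tfrac12\Var_tB_T+O(h^{3/2}).\label{eq:spike}
\end{align}
The last step uses the Cauchy--Schwarz inequality and $\E_t|\hat M_{t'}-\hat M_t|^2\le K(1+x^2)h$. If $\Gamma=0$, then \eqref{eq:spike} gives time consistency.

Conversely, suppose the law is time-consistent, and take the admissible exposure $u=vX+w+\varepsilon\hat\Gamma$. By Gronwall's inequality, $\E_tB_T^2\le K\varepsilon^2\E_t\int_t^{t+h}|\hat\Gamma|^2dt'$. For a small fixed $\varepsilon>0$, \eqref{eq:spike} thus forces $h^{-1}\E_t\int_t^{t+h}|\hat\Gamma|^2dt'\to0$. These quantities are bounded, so we may take expectations. We may also replace $\hat X$ by $x$, because $\Gamma$ is Lipschitz in $x$. Hence the right averages of $t'\mapsto\E|\Gamma(t',W_{t'},x)|^2$ tend to zero at every $t$. Lebesgue's differentiation theorem gives $\Gamma=0$ a.e.

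After $v$ is eliminated, $(\log a,\log g)$ solves a system of type (P1) that does not involve the investor. So $(a,g,v)$ is unique and common to all investors. Given this triple, \eqref{eq:lin} has a unique solution, which is linear in its data. The data $(0,0)$ give $w=0$, which proves the last assertion. \qed

\medskip
\textbf{Proof of Theorem \ref{thm:capm}.} Suppose the investors use time-consistent laws $vx+w_j$. Total wealth starts at $1$ and follows the law $vx+\sum_jw_j$. So the market clears if and only if $v+\sum_jw_j=0$. By linearity, $(a,g,v)+\sum_j(\varphi_j,\psi_j,w_j)$ is the solution of \eqref{eq:lin} with data $(\tau,c)$. Let $N$ solve $\cL N+m\cdot\nabla N=0$ with terminal value $c$, and let $H=\tau+M-N$. By uniqueness, the market clears if and only if that solution is $(M,N,0)$, that is, if and only if
\begin{equation}\label{eq:clear}
\Pi\{H(\lambda+z)-\nabla N\}=0 .
\end{equation}
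Also $N_t=\E_t(Rc)/\E_tR$. Up to this point \eqref{eq:A} has not been used.

Both $M$ and $N$ take values in $[\inf c,\sup c]$, so \eqref{eq:A} gives $H\ge H_*>0$. Only $\Pi\lambda$ enters \eqref{eq:s}, \eqref{eq:X} and \eqref{eq:lin}. By \eqref{eq:clear} we may therefore take $\lambda=\nabla N/H-z$, which yields \eqref{eq:sys} and \eqref{eq:coef}. Conversely, given a solution of the equilibrium system, define $w_j$ by \eqref{eq:lin}. Proposition \ref{prop:demand} and \eqref{eq:clear} show that we obtain a regular equilibrium.

It\^o's formula gives $d(a\xi)=-a\xi\,\lambda\cdot dW$. So $a\xi$ and $a\xi S$ are martingales, which proves (i). For (ii), the drift of $aX$ is $a(u-vX)\cdot k\,dt$, while $d\langle aX,N\rangle/H=a(u+zX)\cdot k\,dt$. For (iii), linearity and clearing give $w_j=-v/(\gamma_j\tau)$, so $X^j-1/(\gamma_j\tau)$ is a constant multiple of $r$. \qed

\section{}\label{app:B}

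\begin{lem}\label{lem:bound}
Assume \eqref{eq:A}. Let $\Pi(t,y)$ be any Borel symmetric matrix with $0\le\Pi\le I$, and let $(N,g,a)$ solve \eqref{eq:sys} and \eqref{eq:coef} on $[t_0,T]$. Then $U=(N,\log g,\log a)$ satisfies $|U|+|\nabla U|\le K$, where $K$ does not depend on $\Pi$ or $t_0$.
\end{lem}

\begin{proof}
For a bounded drift $\beta$, let $\E^\beta_{t,y}$ refer to Brownian motion with drift $\beta$ started at $(t,y)$, and put
\[
[F]_\beta=\sup_{t\ge t_0,\;y}\E^\beta_{t,y}\int_t^T|F|^2dt' .
\]
By the strong Markov property this bounds the squared BMO norm of the stochastic integral of $F$. We use the invariance of BMO under a change of measure (Kazamaki, 1994, Theorem 3.6; Hu and Tang, 2016, Appendix):
\begin{equation}\label{eq:kaz}
[\beta'-\beta]_\beta\le K\quad\Longrightarrow\quad[F]_{\beta'}\le K'[F]_\beta,\quad\text{with $K'$ depending only on $K$.}
\end{equation}

\emph{Step 1: $N$ and $\rho$.} Under the drift $m$, $N$ is a martingale with values in $[\inf c,\sup c]$. Hence $H_*\le H\le2\tau$ and $[k]_m\le K$. The equations for $a$ and $g$ give
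\[
\cL\rho/\rho=|\zeta|^2+v\cdot\{\zeta-(1-\rho)k\}=\zeta\cdot(I-\Pi)\zeta+(1-\rho)^2\,k\cdot\Pi k\ge0 .
\]
Since $\rho(T,\cdot)=1$, we get $0<\rho\le1$, and so $|v|\le|\zeta|+|k|$.

\emph{Step 2: $g$.} We have
\[
\cL g+(m-\rho\Pi k)\cdot\nabla g=a(1-\rho)\,k\cdot\Pi k\ge0,
\]
so $a\le g\le\sup D$. On the other hand,
\[
(\cL+m\cdot\nabla)\log g=-\tfrac12|\zeta|^2+\rho\,\zeta\cdot\Pi k+\rho(1-\rho)\,k\cdot\Pi k\le-\tfrac14|\zeta|^2+|k|^2 .
\]
Therefore $\log g\ge\log\inf D-[k]_m+\frac14\E^m_{t,y}\int_t^T|\zeta|^2dt'$. This bounds $|\log g|$ and $[\zeta]_m$, and hence also $[v]_m$.

\emph{Step 3: the lower bound for $a$.} Put $b=aH$ and $\mu=\nabla M/H$. Note that $\mu$ is bounded. Since $\cL H=m\cdot\nabla N$, the terms that contain $\Pi$ cancel:
\begin{equation}\label{eq:b}
\cL b=-a\,v\cdot\nabla N+a\,m\cdot\nabla N+\nabla a\cdot\nabla H=\nabla a\cdot\nabla M,\qquad\nabla\log b=\mu-\lambda .
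\end{equation}
It follows that $(\cL-\lambda\cdot\nabla)b^{-1}=\mu\cdot(\mu-k)\,b^{-1}$, and so
\[
\frac1{b(t,y)}=\E^{-\lambda}_{t,y}\Big[\frac1{\tau D}\exp\int_t^T\mu\cdot(k-\mu)\,dt'\Big].
\]
Now $-\lambda=m-(v+k)$, and $[v+k]_m\le K$ by Steps 1 and 2. Thus \eqref{eq:kaz} gives $[k]_{-\lambda}\le K_1$, although no bound on $z$ is available yet. By Khasminskii's lemma, $\E^{-\lambda}_{t,y}\exp\{\int_t^T|k|^2dt'/(2K_1)\}\le2$. Since $\mu\cdot k\le|k|^2/(2K_1)+K_1|\mu|^2/2$, we obtain $1/b\le K$. Hence $|\log a|\le K$.

\emph{Step 4: the energy bound.} We have
\[
(\cL+m\cdot\nabla)\log a=\tfrac12|z|^2+v\cdot(z-k)\ge\tfrac14|z|^2-K(|\zeta|^2+|k|^2).
\]
So $[z]_m\le K$ and $[m]_m\le K$. By \eqref{eq:kaz}, $[\nabla U]_0\le K$. The equations also give
\begin{equation}\label{eq:tri}
|\cL U^i|\le K|\nabla U|\sum_{p\le i}|\nabla U^p|,\qquad i=1,2,3 .
\end{equation}

\emph{Step 5: the gradient bound.} Suppose there are solutions $U_l$, with varying $\Pi$ and $t_0$, such that $L_l=\sup|\nabla U_l|\to\infty$. Choose $(t_l,y_l)$ with $|\nabla U_l(t_l,y_l)|\ge L_l/2$. Extend $U_l$ to $[T,T+1]$ by its terminal value, and put
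\[
V_l(t,y)=U_l(t_l+t/L_l^2,\;y_l+y/L_l),\qquad0\le t\le L_l^2 .
\]
Then $|V_l|\le K$ and $|\nabla V_l|\le1$, and \eqref{eq:tri} holds for $V_l$ up to an error $K/L_l^2$. By interior $W^{1,2}_q$ estimates, a subsequence converges on $[0,\infty)\times\R^d$, weakly in $W^{1,2}_{q,\mathrm{loc}}$ and locally uniformly together with its gradients. The limit $V$ is bounded and satisfies \eqref{eq:tri} and $|\nabla V(0,0)|\ge\frac12$. The energy bound is invariant under this scaling, so Fatou's lemma gives
\begin{equation}\label{eq:en}
\sup_{t,y}\E^0_{t,y}\int_t^\infty|\nabla V|^2dt'\le K .
\end{equation}

By It\^o's formula, \eqref{eq:tri} and \eqref{eq:en}, $V(t,W_t)$ converges a.s.\ as $t\to\infty$. The limit is constant, because the tail $\sigma$-field of Brownian motion is trivial.

We show by induction on $i$ that $V^i$ is constant. If $V^p$ is constant for all $p<i$, then \eqref{eq:tri} gives $\cL V^i+\beta\cdot\nabla V^i=0$ for some $\beta$ with $|\beta|\le K|\nabla V|$. By \eqref{eq:en}, $\int\beta\cdot dW$ is a BMO martingale, so its stochastic exponential defines an equivalent measure on $\mathcal F_\infty$ (Kazamaki, 1994, Theorem 2.3). Under this measure $V^i(t,W_t)$ is a bounded martingale with a constant limit. So $V^i$ is constant. This contradicts $\nabla V(0,0)\ne0$.
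\end{proof}

\section{}\label{app:C}

The next lemma controls the rank for two stocks. It uses the following unique continuation result. Let $\Omega$ be $\R^d$ or an open half-space, and let $F\in\cW$ satisfy $|\cL F|\le K|\nabla F|$ on $[t_0,T]\times\Omega$. If $F$ vanishes to infinite order at $(t_0,y_0)$ with $y_0\in\Omega$, then $F(t_0,\cdot)=0$ on $\Omega$ (Escauriaza and Fern\'andez, 2003; Fern\'andez, 2003). Consequently $F=0$ on $[t_0,T]\times\Omega$ (Escauriaza, Seregin and \v{S}ver\'ak, 2004).

\begin{lem}\label{lem:two}
Let a scalar $s\in\cW$ solve $\cL s+\delta=\lambda\cdot\nabla s$, where $\lambda$ is bounded, $\nabla\lambda\in L^2_{\mathrm{loc}}$ and $\delta$ is Lipschitz in $y$. Let $Z=\{\nabla s=0\}$.
\begin{itemize}
\item[(i)] $\nabla\delta=0$ a.e.\ on $Z$.
\item[(ii)] Suppose $\delta=0$ on $(t_1,T)\times\Omega$, with $\Omega$ as above, and $Z$ meets this set in positive measure. Then $s$ is constant on $[t_0,T]\times\Omega$ for some $t_0<T$.
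\end{itemize}
\end{lem}

\begin{proof}
(i) The function $F=\partial_{y_p}s$ satisfies
\[
\cL F=\partial_{y_p}\lambda\cdot\nabla s+\lambda\cdot\nabla F-\partial_{y_p}\delta\in L^2_{\mathrm{loc}} .
\]
So $F\in W^{1,2}_{2,\mathrm{loc}}$ for $t<T$, and $\partial_tF$, $\nabla F$ and $\nabla^2F$ vanish a.e.\ on $\{F=0\}$. The claim follows from the displayed equation.

(ii) Choose $(t_0,y_0)\in(t_1,T)\times\Omega$ at which $Z$ has density one with respect to the cylinders $Q_\varepsilon=[t_0,t_0+\varepsilon^2)\times B_\varepsilon(y_0)$. Put $\omega(\varepsilon)=\osc_{Q_\varepsilon}s$. We claim that $\omega(\varepsilon)=O(\varepsilon^p)$ for every $p$, and we may assume $\omega>0$. By interior estimates, as $\varepsilon\to0$ the functions
\[
\{s(t_0+\varepsilon^2t,\,y_0+\varepsilon y)-s(t_0,y_0)\}/\omega(2\varepsilon)
\]
and their gradients are precompact for uniform convergence on the closed unit cylinder. Every limit $F$ satisfies $\cL F=0$ and, by density, $\nabla F=0$. So $F$ is constant. Thus $\omega(\varepsilon)/\omega(2\varepsilon)\to0$, which proves the claim. Now apply unique continuation to $s-s(t_0,y_0)$.
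\end{proof}

For more stocks we use the fact that a H\"older drift term changes $\nabla s$ more slowly in time than a generic $\delta$ does. Put $\nu=\min(n-1,d)$.

\begin{lem}\label{lem:gen}
There is a countable intersection $\mathcal G$ of open dense subsets of $\mathcal D_\alpha$ with the following property. If $\delta\in\mathcal G$, $s\in\cW$, and $\cL s+\delta$ is parabolically H\"older of every order less than one, then $\nabla s$ has rank at least $\nu$ a.e.
\end{lem}

\begin{proof}
Fix $\alpha<\alpha'<\alpha''<1$. Let $F_\delta$ be the upper left $\nu\times\nu$ block of $\nabla\cK\delta$. For integers $j>1/T$ and $l\ge1$, let $C_j=[0,T-1/j]\times[-j,j]^d$. Let $\mathcal A_{jl}$ be the set of $\nu\times\nu$ matrix fields $A$ on $C_j$ with
\[
|A|\le l,\qquad|A(t,y)-A(t',y')|\le l\big(|t-t'|^{(1+\alpha'')/2}+|y-y'|\big).
\]
This set is compact in the uniform norm. Let $\mathcal G_{jl}$ be the set of $\delta$ such that $\{\det(F_\delta+A)=0\}\subset C_j$ has measure less than $1/l$ for every $A\in\mathcal A_{jl}$. Put $\mathcal G=\bigcap_{j,l}\mathcal G_{jl}$.

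For $s$ as in the statement, the interior Schauder estimate shows that the block of $\nabla(s-\cK\delta)$ lies in $\mathcal A_{jl}$ for each $j$ and all large $l$. So $\mathcal G$ has the stated property. The measure of the zero set of a continuous function on $C_j$ is upper semicontinuous under uniform convergence. Together with the compactness of $\mathcal A_{jl}$, this shows that $\mathcal G_{jl}$ is open.

To prove density, take $\delta_0\in C_b^\infty$ and rationally independent numbers $\omega_{ip}$, $1\le i,p\le\nu$. Put
\[
\phi^i=\varepsilon^{2+\alpha'}\sum_{p\le\nu}\sin(y_p/\varepsilon+\omega_{ip}t/\varepsilon^2),\qquad i\le\nu .
\]
Set $\phi^n=-\sum_{i\le\nu}\phi^i$, and let the other components be zero. Then $\delta_\varepsilon=\delta_0-\cL\phi\to\delta_0$ in $\mathcal D_\alpha$. The function $\cK\delta_\varepsilon-\phi=\cK\delta_0-\E\,\phi(T,y+W_{T-t})$ has derivatives bounded on $C_j$ uniformly in $\varepsilon$. Hence
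\[
F_{\delta_\varepsilon}+A=\tilde A+\varepsilon^{1+\alpha'}\Psi,\qquad\Psi_{ip}=\cos(y_p/\varepsilon+\omega_{ip}t/\varepsilon^2),
\]
where $\tilde A$ is H\"older of order $(1+\alpha'')/2$ in $t$, uniformly in $\varepsilon$ and $A\in\mathcal A_{jl}$.

Write $\sigma_*$ for the smallest singular value. Let $\bar\Psi$ be a random matrix whose entries are cosines of independent uniform angles. For every constant matrix $A_0$ and every $\eta>0$,
\[
P\{\sigma_*(A_0+\bar\Psi)\le2\eta\}\le K\sqrt\eta,
\]
with $K$ depending only on $\nu$. Indeed, on this event some row lies within $2\sqrt\nu\,\eta$ of the span of the others. A unit normal to that span has a component of size at least $\nu^{-1/2}$. Given all other entries, the corresponding entry of the row is confined to an interval of length $4\nu\eta$. Such an interval has probability $O(\sqrt\eta)$ under the arcsine law.

As functions of the angles, the quantities $\min\{1,(2-\sigma_*(A_0+\bar\Psi)/\eta)^+\}$ are bounded and Lipschitz uniformly in $A_0$. So Weyl's equidistribution theorem holds for them uniformly in $A_0$ and in the initial phases. Thus there is $L=L(\eta)$ such that, for all $y$ and $A_0$, the inequality $\sigma_*(A_0+\Psi)\le\eta$ holds on at most a fraction $2K\sqrt\eta$ of any time interval of length $L\varepsilon^2$.

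On such an interval $\tilde A(\cdot,y)$ varies by $O(\varepsilon^{1+\alpha''})$, which is at most $\eta\varepsilon^{1+\alpha'}$ for small $\varepsilon$. Let $A_0$ be the value of $\varepsilon^{-1-\alpha'}\tilde A$ at the left endpoint. Wherever $F_{\delta_\varepsilon}+A$ is singular on the interval, we have $\sigma_*(A_0+\Psi)\le\eta$. The singular set therefore has measure at most $K(\sqrt\eta+L\varepsilon^2)$. Choosing first $\eta$ and then $\varepsilon$ small gives $\delta_\varepsilon\in\mathcal G_{jl}$.
\end{proof}

\textbf{Proof of Theorem \ref{thm:exist}.} In the equilibrium system replace $H$ by $\max(H,H_*)$, and replace $\Pi$ by
\[
\Pi_\varepsilon=(\nabla s)^{\mathrm T}\{\nabla s(\nabla s)^{\mathrm T}+\varepsilon I\}^{-1}\nabla s .
\]
By (P1) there is a solution $(U_\varepsilon,s_\varepsilon)$ near $T$. Its component $N$ takes values in $[\inf c,\sup c]$, so the truncation of $H$ is inactive. Since $0\le\Pi_\varepsilon\le I$, Lemma \ref{lem:bound} bounds $U_\varepsilon$, $\nabla U_\varepsilon$ and $\lambda_\varepsilon$. The linear equation \eqref{eq:s} then bounds $s_\varepsilon$ and $\nabla s_\varepsilon$, and gives $\sum_is^i_\varepsilon=1$. So the solution extends to $[0,T]$, with bounds independent of $\varepsilon$.

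By (P2), along a sequence $\varepsilon\to0$ these functions and their gradients converge locally uniformly to some $(U,s)\in\cW$. Equation \eqref{eq:s} passes to the limit. The limit $\lambda=\nabla N/H-\nabla a/a$ satisfies $\nabla\lambda\in L^2_{\mathrm{loc}}$, and $(\nabla s)\lambda$ is H\"older of every order less than one. Equations \eqref{eq:sys} also pass to the limit provided $\Pi_\varepsilon\to\Pi$ a.e. All $\nabla s_\varepsilon$ have rank at most $\nu$, so $\Pi_\varepsilon\to\Pi$ at every point where $\nabla s$ has rank $\nu$.

In case (ii), Lemma \ref{lem:gen} shows that almost every point has this property. In case (i) we have $\nu=1$, and we apply Lemma \ref{lem:two} to $s^1$. Part (i) gives $\nabla s\neq0$ a.e.\ on $\{t<t_1\}$. If $f$ is not constant, part (ii) with $\Omega=\R^d$ gives the same on $\{t>t_1\}$. If $f$ is constant, then $s_\varepsilon=f$ and $\Pi_\varepsilon=\Pi=0$ on $\{t>t_1\}$. In all cases the limit solves the equilibrium system, and Theorem \ref{thm:capm} applies. \qed

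\section{}\label{app:D}

\textbf{Proof of Theorem \ref{thm:bond}.} In this appendix, $F=o(\ell^p)$ means that $F/\ell^p$ is bounded on $[0,T)\times\R^d$ and tends to zero at the point $(T,y)$. Let $G\in\cW$ vanish at time $T$, let $\beta$ be bounded and let $p\ge0$. Then
\begin{equation}\label{eq:rule}
\cL G+\beta\cdot\nabla G=o(\ell^p)\quad\Longrightarrow\quad G=o(\ell^{p+1}),\quad\nabla G=o(\ell^{p+1/2}).
\end{equation}
Indeed, \eqref{eq:heat} and Gronwall's inequality give $|\nabla G|\le K\ell^{p+1/2}$, so $\cL G=o(\ell^p)$. Dominated convergence in $G=-\cK\cL G$ and in its gradient then gives \eqref{eq:rule}.

By the rank assumption, $\Pi$ is continuous at $(T,y)$. At time $T$ we have $\rho=1$ and $z=\zeta=\nabla D/D$. Hence $\cL H=m\cdot\nabla N=\kappa+o(1)$, and \eqref{eq:rule} gives
\[
H=\tau-\kappa\ell+o(\ell),\qquad\nabla H=o(\ell^{1/2}).
\]
By \eqref{eq:b}, the function $G=b-\tau a^0$ satisfies
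\begin{equation}\label{eq:G}
\cL G-\frac{\nabla M\cdot\nabla G}{\tau}=\Big(\frac1H-\frac1\tau\Big)\nabla M\cdot\nabla b-\frac{b}{H^2}\nabla M\cdot\nabla H .
\end{equation}
The right side is $o(\ell^{1/2})$, so $G$ and $\nabla G$ are $o(\ell)$. Using \eqref{eq:b} again,
\begin{equation}\label{eq:dl}
\lambda-\lambda^0=\Big(\frac1H-\frac1\tau\Big)\nabla M-\nabla\log\frac{b}{\tau a^0},
\end{equation}
and this equals $\kappa\ell\,\nabla c(y)/\tau^2+o(\ell)$. Finally, $(\cL-\lambda\cdot\nabla)(s-s^0)=(\nabla s^0)(\lambda-\lambda^0)$. Applying \eqref{eq:rule} with $p=1$ to $s-s^0+\kappa\ell^2\nabla f(y)\nabla c(y)/(2\tau^2)$ completes the proof. \qed

\medskip
\textbf{Proof of Theorem \ref{thm:non}.} We write $s$, $s^0$ and $\delta$ for their first components.

(i) Let $t_1=T/2$ and
\[
\bar N(y)=\E\{(Dc)(y+W_{T/2})\}\big/\E\,D(y+W_{T/2}).
\]
The derivative $\bar N'(y)$ is $2/T$ times the covariance of $c(y+W_{T/2})$ and $W_{T/2}$ under the $D$-weighted measure, so it is positive. Choose $y_0$ with $\tau+M(t_1,y_0)<\sup c$. Let $D$ be a smooth bump far to the right plus a sufficiently small positive constant, so that $\bar N(y_0)>\tau+M(t_1,y_0)$. As $y\to\infty$, both $\bar N(y)$ and $M(t_1,y)$ tend to $\sup c$. Hence $\tau+M(t_1,\cdot)-\bar N$ vanishes at some point $y_1$.

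Suppose a regular equilibrium exists. On $[t_1,T]$ we have $s=\frac12$ and $v=0$, so $N(t_1,\cdot)=\bar N$. For $t<t_1$ the set $\{\partial_ys=0\}$ contains no open rectangle, since $\delta=-\partial_ts$ would not depend on $y$ there. So $\Pi=1$ on a dense open subset of $[0,t_1]\times\R$. By \eqref{eq:clear} and continuity, $|\partial_yN|\le K|H|$ on all of $[0,t_1]\times\R$. This fails at $(t_1,y_1)$.

(ii) By Lemma \ref{lem:bound} and (P1), the system \eqref{eq:sys} with the prescribed projection $\Pi=1_{\{y>0\}}$ has a unique solution. Let $\bar\lambda$ be the corresponding $\lambda$. Neither $\bar\lambda$ nor $\lambda^0$ depends on $\delta$.

\emph{The two prices of risk differ.} We repeat the proof of Theorem \ref{thm:bond} for this solution at $y=0$, with $\kappa=c'(0)D'(0)/D(0)$. Now $\cL H=\frac\kappa2(1-\sgn y)+o(1)$. Let $H^{\mathrm{odd}}=\frac\kappa2\cK\sgn$, which is odd in $y$. By \eqref{eq:rule},
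\[
H=\tau-\tfrac12\kappa\ell+H^{\mathrm{odd}}+o(\ell),\qquad\partial_yH=\partial_yH^{\mathrm{odd}}+o(\ell^{1/2}).
\]
The right side of \eqref{eq:G} is thus an even function of size $O(\ell^{1/2})$ plus $o(\ell^{1/2})$. It follows that $\partial_yG=O(\ell)$, so $\cL G$ has the same form. Since $\cK$ preserves parity, $\partial_yG(t,0)=o(\ell)$. Then \eqref{eq:dl} gives
\[
(\bar\lambda-\lambda^0)(t,0)=\kappa c'(0)\ell/(2\tau^2)+o(\ell).
\]
By continuity,
\begin{equation}\label{eq:differ}
\bar\lambda\not\equiv\lambda^0\quad\text{on }(t_0,T)\times(0,\infty),\quad\text{for every }t_0<T .
\end{equation}

\emph{Choice of $\delta$.} Let $(\phi_i)$ be a dense sequence of test functions on $(0,T)\times(0,\infty)$, and let $Y_i$ be independent and uniform on $[-1,1]$. Choose $\varepsilon_i>0$ so small that $\phi=\sum_i\varepsilon_iY_i\phi_i$ converges in $C_b^\infty$ and is as small as desired. Put
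\[
\delta=-\cL\phi+\lambda^0\partial_y\phi .
\]
Then $s^0=\frac12+\phi$, and $\delta=0$ for $y\le0$. Let $\bar s$ solve \eqref{eq:s} with $\bar\lambda$. For $t_0<T$,
\[
\bar s(t_0,-1)-\tfrac12=-\int_{t_0}^T\!\!\int_0^\infty\pi\,(\bar\lambda-\lambda^0)\,\partial_y\phi\,dy\,dt,
\]
where $\pi>0$ is the transition density of Brownian motion with drift $-\bar\lambda$ started at $(t_0,-1)$. This linear functional of $\phi$ does not vanish on all test functions. Otherwise the integrable function $\pi(\bar\lambda-\lambda^0)$ would be independent of $y>0$, hence zero, contrary to \eqref{eq:differ}. For $0<t<T$ and $y>0$, the functional $\phi\mapsto\partial_y\delta(t,y)$ is also nonzero.

A continuous linear functional that is nonzero on some $\phi_i$ is almost surely nonzero at the random $\phi$. By Fubini's theorem we can therefore fix $\phi$ such that $\partial_y\delta\ne0$ a.e.\ on $\{y>0\}$ and $\bar s(t_0,-1)\ne\frac12$ for all rational $t_0<T$.

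\emph{Non-existence.} Suppose a regular equilibrium exists. By Theorem \ref{thm:capm} it solves the equilibrium system. Let $Z=\{\partial_ys=0\}$. If $Z$ were null, we would have $\Pi=1$ a.e.\ and $s=s^0$. This is impossible, because $s^0$ is constant on $\{y<0\}$. By Lemma \ref{lem:two}(i), $Z\cap\{y>0\}$ is null, so $Z\cap\{y<0\}$ has positive measure. By Lemma \ref{lem:two}(ii), $s=\frac12$ on $[t_0,T]\times(-\infty,0)$ for some $t_0<T$, which we may take rational. Then $\Pi=1_{\{y>0\}}$ a.e.\ for $t\ge t_0$. By uniqueness, $\lambda=\bar\lambda$ and $s=\bar s$ for $t\ge t_0$. This contradicts $\bar s(t_0,-1)\ne\frac12$. \qed

\end{appendices}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
\item Allingham, M. (1991). Existence theorems in the capital asset pricing model. \textit{Econometrica}, 59, 1169--1174.
\item Anderson, R. M., and Raimondo, R. C. (2008). Equilibrium in continuous-time financial markets: endogenously dynamically complete markets. \textit{Econometrica}, 76, 841--907.
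\item Basak, S., and Chabakauri, G. (2010). Dynamic mean--variance asset allocation. \textit{Review of Financial Studies}, 23, 2970--3016.
\item Bensoussan, A., and Frehse, J. (2002). Smooth solutions of systems of quasilinear parabolic equations. \textit{ESAIM: Control, Optimisation and Calculus of Variations}, 8, 169--193.
\item Bj\"ork, T., and Murgoci, A. (2010). A general theory of Markovian time inconsistent stochastic control problems. SSRN 1694759.
\item Black, F. (1972). Capital market equilibrium with restricted borrowing. \textit{Journal of Business}, 45, 444--455.
\item Constantinou, N., Czichowsky, C., Herdegen, M., and Martins, D. (2026). Incomplete-market CAPM equilibria in continuous time. arXiv:2408.03134.
\item Czichowsky, C. (2013). Time-consistent mean-variance portfolio selection in discrete and continuous time. \textit{Finance and Stochastics}, 17, 227--271.
\item Duffie, D., and Shafer, W. (1985). Equilibrium in incomplete markets: I. A basic model of generic existence. \textit{Journal of Mathematical Economics}, 14, 285--300.
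\item Escauriaza, L., and Fern\'andez, F. J. (2003). Unique continuation for parabolic operators. \textit{Arkiv f\"or Matematik}, 41, 35--60.
\item Escauriaza, L., Schwarz, D. C., and Xing, H. (2022). Radner equilibrium and systems of quadratic BSDEs with discontinuous generators. \textit{Annals of Applied Probability}, 32, 3492--3536.
\item Escauriaza, L., Seregin, G., and \v{S}ver\'ak, V. (2004). Backward uniqueness for the heat operator in a half-space. \textit{St.\ Petersburg Mathematical Journal}, 15, 139--148.
\item Fern\'andez, F. J. (2003). Unique continuation for parabolic operators II. \textit{Communications in Partial Differential Equations}, 28, 1597--1604.
\item Hart, O. D. (1975). On the optimality of equilibrium when the market structure is incomplete. \textit{Journal of Economic Theory}, 11, 418--443.
\item Hu, Y., and Tang, S. (2016). Multi-dimensional backward stochastic differential equations of diagonally quadratic generators. \textit{Stochastic Processes and their Applications}, 126, 1066--1086.
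\item Kazamaki, N. (1994). \textit{Continuous Exponential Martingales and BMO}. Berlin: Springer.
\item Krylov, N. V. (1980). \textit{Controlled Diffusion Processes}. New York: Springer.
\item Ladyzhenskaya, O. A., Solonnikov, V. A., and Ural'tseva, N. N. (1968). \textit{Linear and Quasi-linear Equations of Parabolic Type}. Providence: American Mathematical Society.
\item Lam, C. K., Xu, Y., and Yin, G. (2016). Dynamic portfolio selection without risk-free assets. arXiv:1602.04975.
\item Luttmer, E. G. J., and Mariotti, T. (2003). Subjective discounting in an exchange economy. \textit{Journal of Political Economy}, 111, 959--989.
\item Markowitz, H. (1952). Portfolio selection. \textit{Journal of Finance}, 7, 77--91.
\item Nielsen, L. T. (1990). Equilibrium in CAPM without a riskless asset. \textit{Review of Economic Studies}, 57, 315--324.
\item Pun, C. S. (2018). Time-consistent mean-variance portfolio selection with only risky assets. \textit{Economic Modelling}, 75, 281--292.
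\item Xing, H., and \v{Z}itkovi\'c, G. (2018). A class of globally solvable Markovian quadratic BSDE systems and applications. \textit{Annals of Probability}, 46, 491--550.
\end{list}

\end{document}
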